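# Vanishing Loss with Wrong Critical Clearing Boundaries: An Exact Worst-Case Criterion for Physics-Informed Kernel Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-structured physics-informed neural networks (ES-PINNs) estimate the critical clearing time (CCT) of a power system from a learned family of trajectories. Their error bound needs a residual that is small for every fault severity and clearing time, but training reduces only an average. We determine when training closes this gap for every sufficiently smooth, dense kernel that represents the true solution. We work in the kernel regime, with a continuously sampled residual and an exact fault-on state.

The criterion is radial monotonicity: enlarging the error of one trajectory along a ray must never reduce its residual loss. If this holds, training converges in $C^1$ and recovers the CCT at sign-changing crossings. If it fails, every uniformly convergent run with a sufficiently smooth kernel, not started at the solution, is ruined by a constructed kernel perturbation of arbitrarily small trace. From the same initialization the loss still tends to zero polynomially. Yet from some time on, the surrogate reports instability at a prescribed unlabelled clearing time for every severity. For every coupled swing network, uniform time weighting violates the criterion on long horizons. Among nonincreasing weights, exponential decay is necessary for the criterion to hold on all horizons, and fast enough exponential decay is sufficient.

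## 1 Introduction

The CCT is the first clearing time at which a fault causes loss of synchronism. It depends on a whole family of trajectories, and one wrongly predicted trajectory can move it by a large amount. Hao, Hu, Zhong, and Wang (2026) learn this family with an ES-PINN. They bound the CCT error by the largest residual over all severities and clearing times. Their network is trained on a mean-square loss, and they note that finite collocation losses need not control the norms in their theorem.

We ask whether the gap remains with unlimited collocation points and training time. A small average obviously permits large errors on thin sets. The question is whether gradient descent ever selects such errors and keeps them. For linear dynamics it cannot. The kernel-norm distance to the solution never increases, so the surrogate stays smooth and converges uniformly. One might expect the same for the swing equations, whose single-trajectory residual loss has no critical point other than the solution.

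This expectation is false in the worst case over kernels. Our contributions are as follows.

**(i)** We give a necessary and sufficient condition for kernel training to recover the CCT with every admissible kernel and initialization. The condition involves one trajectory at a time and does not involve the kernel.

**(ii)** When the condition fails, we construct a cascade in which training removes each error only after creating another on a thinner set of clearing times. The loss vanishes and the boundary stays wrong. Finitely many labelled trajectories do not prevent this.

**(iii)** We show that a fictitious pole slip violates the condition in every coupled swing network on long horizons, unless the (nonincreasing) time weight decays exponentially. Causal weighting is therefore necessary for a guarantee that covers all kernels and horizons.

### 1.1 Related Work

Wide networks trained near initialization follow a kernel gradient flow (Jacot, Gabriel, and Hongler 2018). For PINNs (Raissi, Perdikaris, and Karniadakis 2019), global convergence was proved for linear equations by Jiang, Sirignano, and Cohen (2023), and for a class of nonlinear equations by Sirignano, Spiliopoulos, and Cohen (2026). These results concern a single equation. A first-crossing boundary requires uniform convergence over a family, and the residual gives no control of derivatives in the family's parameters.

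Several works separate small loss from small error. They study unsuitable residual norms (Wang et al. 2022), overfitting of collocation points (Doumèche, Biau, and Boyer 2023), and critical points and minimizing sequences (Esteve-Yagüe, Tsai, and Osher 2026). In our result the solution is smooth and representable, and the gradient flow itself creates and sustains the error.

The positive half of our criterion uses a known argument. Monotone distance to the solution underlies nonlinear Landweber iteration (Hanke, Neubauer, and Scherzer 1995) and variationally coherent optimization (Zhou et al. 2017). Exponential time weights go back to Bielecki (1956), and causal weighting for PINNs was proposed by Wang, Sankaran, and Perdikaris (2024). Our contribution is the converse in both cases. The idea of engineering a finite-dimensional mechanism that reproduces itself at finer scales follows Tao (2016), who used it for an averaged Navier–Stokes equation.

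## 2 Problem Setup

The state $x=(\delta,\omega)$ contains the rotor angles and speeds of $n_g\ge2$ generators. A fault of severity $\alpha\in[0,1]$ is cleared at $t_c\in\mathcal T=[t_-,t_+]$, where $t_-<t_+<T$. The clearing state is a smooth function of $p=(\alpha,t_c)$. After clearing, the dynamics $\dot x=f(x)$ are

$$
\dot\delta=\omega_b(\omega-\omega_0),\qquad M\dot\omega=P_m-P_e(\delta)-D(\omega-\omega_0),
$$

$$
P_{e,i}(\delta)=\sum_jE_iE_j|Y_{ij}|\cos(\delta_i-\delta_j-\angle Y_{ij}).
$$

The matrix $M$ is positive and diagonal, and the network may be lossy. Write $x^\star$ for the exact trajectory family. The margin and the CCT are

$$
m(\alpha,t_c)=\max_{t\le T}\max_{i<j}|\delta_i^\star-\delta_j^\star|-\Delta_{\max},
$$

$$
\mathrm{CCT}(\alpha)=\sup\{t_c\in\mathcal T:\ m(\alpha,\cdot)<0\text{ on }[t_-,t_c]\},
$$

with value $t_-$ if the set is empty. The learned margin and CCT are defined in the same way from the surrogate. A severity is *regular* if $t_-<\mathrm{CCT}(\alpha)<t_+$ and $m(\alpha,\cdot)$ takes positive values arbitrarily close to $\mathrm{CCT}(\alpha)$.

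## 3 Event-Structured PINN Training

We grant the surrogate exact pre-fault and fault-on components and train the post-clearing component. Put $\sigma=(t-t_c)/(T-t_c)$, so that $(\sigma,\alpha,t_c)$ ranges over $Q=[0,1]^2\times\mathcal T$. The hard-chained surrogate is

$$
\widehat x=x^{\rm loc}+gA .
$$

Here $x^{\rm loc}$ is smooth and equals the clearing state at $\sigma=0$. The gate $g$ is smooth, vanishes at $\sigma=0$, and is positive elsewhere. The function $A$ is the network output.

We assume $x^\star=x^{\rm loc}+gA^\star$ with $A^\star$ smooth. This holds for the Taylor-gated ansatz of Hao et al., where $x^\star-x^{\rm loc}$ vanishes to second order and $g/\sigma^2$ is smooth and positive. The error is $e=g(A-A^\star)$. For functions vanishing at $\sigma=0$, set

$$
\|e\|_X=\|\partial_\sigma e\|_{L^2(Q)},\qquad \|e\|_*=\sup_Q|\partial_\sigma e|\ \ge\ \sup_Q|e| .
$$

Let $X$ be the Hilbert space defined by the first norm.

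Fix a smooth time weight $\rho:[0,\infty)\to(0,\infty)$ and constants $\lambda_\delta,\lambda_\omega>0$. Write $|y|_\lambda^2=\lambda_\delta|y_\delta|^2+\lambda_\omega|y_\omega|^2$. The single-trajectory loss and the training loss are

$$
\ell_p(e)=\frac12\int_{t_c}^T\rho(t-t_c)\,\big|\dot e-f(x^\star+e)+f(x^\star)\big|_\lambda^2\,dt,
$$

$$
\mathcal L(e)=\int\ell_p(e(\cdot,p))\,dp+\frac{\lambda_d}{2}\sum_{\zeta\in\mathcal D}|e(\zeta)|^2 .
$$

Here $\lambda_d>0$, and $\mathcal D\subset Q$ is a finite, possibly empty, set of labelled points. A clearing time is *unlabelled* if it occurs in no point of $\mathcal D$.

Let $K$ be a matrix-valued positive semidefinite kernel on $Q$ with reproducing kernel Hilbert space $\mathcal H$. We call $K$ *admissible of class $k\ge2$* if

- $\mathcal H$ embeds continuously in $C^k(Q)$;
- $A^\star\in\mathcal H$;
- $g\mathcal H$ is dense in $X$.

Matérn kernels of high enough order are examples. *Training* is the gradient flow

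$$
\frac{dA}{d\tau}=-\nabla_{\mathcal H}\mathcal L,\qquad A(0)=A_0\in\mathcal H. \tag{1}
$$

This is the usual wide-network model, and it is exact for a linear readout of fixed features. The gradient is Lipschitz on bounded sets, and $\|A(\tau)-A_0\|_{\mathcal H}^2\le\tau\mathcal L|_{\tau=0}$. The flow therefore exists for all time.

We call $\ell_p$ *radially monotone* if

$$
\ell_p'(e)[e]\ge0\qquad\text{for all }e\in H^1(t_c,T)\text{ with }e(t_c)=0 .
$$

Equivalently, each function $u\mapsto\ell_p(ue)$ is nondecreasing for $u\ge0$.

## 4 Boundary Recovery and Its Failure

**Theorem 1 (Criterion for uniform convergence).** Consider training (1).

**(a)** Suppose every $\ell_p$ is radially monotone. Then $e(\tau)\to0$ in $C^1(Q)$ for every admissible kernel and every initialization.

**(b)** Suppose some $\ell_p$ is not radially monotone. Let $k\ge2$, and let $K_0$ be admissible of class $60k$. Assume that training with $K_0$ from some $A_0\ne A^\star$ gives $e(\tau)\to0$ uniformly. Fix $\varepsilon>0$ and an unlabelled $t_\flat\in\mathcal T$.

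Then there is an admissible kernel $K$ of class $k$ such that $K-K_0$ is positive semidefinite and

$$
\int_Q\operatorname{tr}(K-K_0)(\zeta,\zeta)\,d\zeta\le\varepsilon .
$$

Training with $K$ from the same $A_0$ satisfies, for all large $\tau$,

$$
\mathcal L(\tau)\le C\tau^{-1/(12k+13)},\qquad \widehat m_\tau(\alpha,t_\flat)\ge1\quad\text{for every }\alpha\in[0,1].
$$

In particular, $\widehat{\mathrm{CCT}}_\tau(\alpha)\le t_\flat$ for every severity. The same holds for all initializations in an $\mathcal H$-neighborhood of $A_0$.

**Corollary (Criterion for CCT recovery).** Let $\alpha$ be regular. Then $\widehat{\mathrm{CCT}}_\tau(\alpha)\to\mathrm{CCT}(\alpha)$ for every admissible kernel and initialization if and only if every $\ell_p$ is radially monotone.

Both parts also apply to the sampled smooth margin of Hao et al. That margin is a smooth function of finitely many trajectory values. In case (a) it therefore converges in $C^1$ wherever $t_c$ is not a sample time. Its transverse roots there converge, and so do their implicit sensitivities. In case (b) the false instability occurs at the sample $t=T$, so the smooth margin is positive at $t_\flat$. Any clearing-time sweep containing $t_\flat$ then returns at most $t_\flat$.

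The construction in (b) rests on one mechanism. An error of amplitude $u$ occupies a thin window of clearing times. Because radial monotonicity fails, it can sit in a shallow local minimum along its own feature direction. A slower feature, with coefficient $v$, lowers the loss and eventually releases the error. While $v$ grows, it pushes a much thinner window into the same local minimum. The first window then disappears and the process repeats. Every window carries a narrow false instability centered at $t_\flat$, so that instability never goes away. Appendix A gives the proof.

## 5 Time Weights for Swing Networks

Suppose the post-clearing network is coupled, meaning that $b:=E_iE_j|Y_{ji}|/M_j>0$ for some $i\ne j$. Let $\Lambda$ be the Lipschitz constant of $f$ in the norm $|\cdot|_\lambda$, and put

$$
\overline P=\max_\delta|M^{-1}P_e(\delta)|,\qquad h=\frac{\pi}{\overline P}\sqrt{\frac{\lambda_\delta}{\lambda_\omega}},\qquad h'=\frac{16\overline P^2}{b^2}\,h .
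$$

**Theorem 2 (Exponential time weights).**

**(a)** If $\rho'\le-5\Lambda\rho$, every $\ell_p$ is radially monotone, for every horizon.

**(b)** If $\rho$ is nonincreasing and $\ell_p$ is radially monotone, then

$$
\int_{t+h}^{T-t_c}\rho\ \le\ h'\rho(t)\qquad(0\le t\le T-t_c-h).
$$

Hence constant weights violate radial monotonicity when $T-t_c>h+h'$. A nonincreasing weight that gives radial monotonicity on all horizons satisfies $\rho(t+h+2h')\le\rho(t)/2$ for all $t\ge0$.

With constant weights, Theorem 1(b) therefore applies to every coupled network once the horizon is long enough. It also applies on any fixed horizon once $\lambda_\omega/\lambda_\delta$ is large enough. Appendix B gives the proof.

## 6 Conclusion

In the kernel regime, training is guaranteed to recover a regular clearing boundary, for all admissible kernels and initializations, exactly when the single-trajectory loss is radially monotone. Without this property, a vanishing loss, exact event chaining, representability, and finitely many labels do not suffice. An exponential time weight restores the guarantee.

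The negative result is a worst-case statement. The kernel perturbation is constructed. It is small in trace, and all but one rank-one term of it is small in $C^k$. The error it forces underestimates the CCT. We do not decide whether the cascade occurs for a given unperturbed architecture, and we do not treat feature learning or joint training of the fault-on component.

## Appendix A: Proof of the Criterion

We first record basic estimates and prove part (a). Part (b) then takes four steps: a planar loss landscape, one handover between windows, creation of the first window, and induction over scales. We use that $f$ is an affine map plus a smooth bounded map with bounded derivatives.

**Lemma A.1 (Basic estimates).** We have

$$
\|e\|_X^2\le C\mathcal L(e),\qquad |\mathcal L'(e)[y]|\le C\mathcal L(e)^{1/2}\|y\|_* . \tag{2}
$$

There is also $\varepsilon_0\in(0,1]$ with the following property. If $\|e\|_*\le R$, and $|e|\le\varepsilon_0$ outside a set of clearing times of measure $w$, then

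$$
\mathcal L'(e)[e]\ge\mathcal L(e)-C_Rw. \tag{3}
$$

*Proof.* Write $\mathcal R=\dot e-f(x^\star+e)+f(x^\star)$. Gronwall's inequality gives $\|e\|_{H^1}\le C\|\mathcal R\|_{L^2}$ on each trajectory. Together with Cauchy–Schwarz, this gives (2).

The derivative of $\mathcal R$ in direction $e$ is $\mathcal R+O(|e|^2)$. On a trajectory with $|e|\le\varepsilon_0$, it follows that $\ell_p'(e)[e]\ge(2-C\varepsilon_0)\ell_p(e)\ge\ell_p(e)$ for small $\varepsilon_0$. On the remaining trajectories both sides are bounded in terms of $R$. The derivative of the data term in direction $e$ is twice its value. ∎

We also use the Gagliardo–Nirenberg inequality on the three-dimensional box $Q$, applied to $\partial_\sigma e$:

$$
\|e\|_*\le C\|e\|_X^{1-\theta}\|e\|_{H^r}^{\theta},\qquad\theta=\frac{3}{2(r-1)},\quad r\ge3. \tag{4}
$$

**Proof of Theorem 1(a).** We have $\frac{d}{d\tau}\|A-A^\star\|_{\mathcal H}^2=-2\mathcal L'(e)[e]\le0$. The orbit is therefore bounded in $\mathcal H$ and precompact in $C^1$.

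Since $\int\|\nabla\mathcal L\|^2d\tau<\infty$, the gradient tends to zero along a sequence of times. Pass to a subsequence converging weakly in $\mathcal H$ and strongly in $C^1$, with limiting error $e_\infty$. Then $\mathcal L'(e_\infty)$ vanishes on $g\mathcal H$.

Test with $e_\infty$. The residual and data contributions are both nonnegative, so the data errors vanish. By density, the derivative of the residual loss then vanishes on all of $X$.

Now test with the solution of $\dot y-f'(x^\star+e_\infty)y=\mathcal R(e_\infty)$, $y(t_c)=0$. This gives $\mathcal R(e_\infty)=0$, so $e_\infty=0$. The loss is monotone, so $\mathcal L(\tau)\to0$. Estimate (2) and precompactness finish the proof. ∎

For the rest of this appendix, assume the hypotheses of part (b).

**A nonmonotone direction.** The inequality $\ell_p'(e)[e]<0$ is an open condition in $(p,e)$, with $e$ written in the variable $\sigma$. We may therefore take $e$ smooth and zero near $\sigma=0$. We may also take $p=(\alpha_0,t_0)$ interior, with $t_0$ unlabelled and different from $t_\flat$.

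Multiply $e$ by a smooth cutoff in $\alpha$ that is close to the indicator of a short interval around $\alpha_0$. This gives a smooth $\varphi(\sigma,\alpha)$ for which

$$
W_0(u)=\int_0^1\ell_{(\alpha,t_0)}\big(u\varphi(\cdot,\alpha)\big)\,d\alpha
$$

satisfies $W_0'(1)<0$. Also $W_0(0)=0$, and Gronwall's inequality gives $W_0(u)\ge cu^2$. Since $f$ is affine plus bounded, $W_0(u)=q_0u^2/2+E(u)$ with $q_0>0$ and $E(u)=O(1+|u|)$.

**Lemma A.2 (A planar landscape).** There are smooth functions $W(v)$ and $U(u,v)$, and positive constants with

$$
2r_0\le a_-<a<a_+,\qquad 2\underline v<\overline v<v_m/4,\qquad v_m\le r_0,
$$

that have the following properties.

1. $\nabla U(0)=0$, and $U$ is strongly convex on $[-r_0,r_0]^2$. The derivative $W'(v)$ has the sign of $v$ for $|v|\le r_0$.
2. $U_u(u,0)\ge cu$ for $u\ge a_+$.
3. For $|v|\le v_m$, we have $U_u>0$ when $u\in[r_0,a_-]\cup\{a_+\}$, $U_u<0$ when $u=-r_0$, and $U_v<0$ when $u\in[a_-,a_+]$.
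4. $U_u(a,v)<0$ for $|v|\le2\underline v$, and $U_u>0$ on $[a_-,a_+]\times[\overline v,v_m]$.
5. On any compact set, $U(u,v)-W(v)$ and $W(v)$ can be approximated arbitrarily well in $C^1$ by
$$
\int_{\mathbb R}W_0(u\psi_1+v\psi_2)\qquad\text{and}\qquad\int_{\mathbb R}W_0(v\psi_3),
$$
respectively. The profiles $\psi_i\in C_c^\infty(\mathbb R)$ have a supremum bound independent of the accuracy.

*Proof.* Let $W(u)=\int W_0(\lambda u)\varpi(\lambda)\,d\lambda$, where $\varpi$ is a smooth probability density supported close enough to $1$ that $W'(1)<0$. Then $W'(0)=0$ and $W''(0)>0$. Integration by parts gives, for some $q>0$,

$$
F(u):=W'(u)-qu=-\frac1u\int E(\lambda u)\,(\lambda\varpi)'\,d\lambda .
$$

Thus $F$ is bounded on $(0,\infty)$, is $O(u)$ at zero, and is not identically zero. Choose $a_-<1<a_+$ and $c>0$ such that $W'(u)\ge2cu$ on $(0,a_-]\cup[a_+,\infty)$.

*The release direction.* The Mellin transform $\widetilde F(\beta)=\int_0^\infty F(t)t^{-\beta-1}dt$ is analytic and not identically zero on $0<\operatorname{Re}\beta<1$. Hence it is nonzero at arbitrarily small real $\beta>0$. As $R\to\infty$,

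$$
\int_{1/R}^RF(\lambda u)\lambda^{-\beta-1}d\lambda=u^\beta\int_{u/R}^{Ru}F(t)t^{-\beta-1}dt\ \longrightarrow\ \widetilde F(\beta)u^\beta
$$

in $C^1[a_-,a_+]$. For small $\beta$, the function $u-2a_+u^\beta$ is negative and has positive derivative on this interval. Riemann sums therefore give a finite combination

$$
G(u)=\beta_0u+\sum_i\beta_iW'(\lambda_iu),\qquad \lambda_i>0,
$$

with $G<0<G'$ on $[a_-,a_+]$. For small $\mu_0>0$, set

$$
V(u,v)=W(u)+\mu_0\sum_iW\Big(\lambda_iu+\frac{\beta_iv}{\mu_0}\Big)+\frac{\mu_0}2\Big(u+\frac{\beta_0v}{\mu_0}\Big)^2 .
$$

Then $V_v(u,0)=G(u)$, and $V_u(u,0)=W'(u)+O(\mu_0u)$ for $u>0$. Fix $\mu_0$ so that $V_u(1,0)<0$ and $V_u(u,0)\ge cu$ on $(0,a_-]\cup[a_+,\infty)$.

*The shallow trap.* The ratio $V_u(u,0)/u$ attains its minimum $-\mu<0$ over $u>0$ at some $a\in(a_-,a_+)$. For $0<\vartheta<\mu$, define

$$
U(u,v)=V(u,v)+\tfrac12(\mu-\vartheta)u^2+W(v).
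$$

Properties 1–3 hold with $r_0$ and $v_m$ independent of $\vartheta$. After shrinking $v_m$, we also have $U_{uv}\ge c_1>0$ on $[a_-,a_+]\times[-v_m,v_m]$.

By construction, $U_u(u,0)\ge-\vartheta u$ for $u>0$, with equality at $a$. Put $\overline v=2\vartheta a_+/c_1$, and fix $\vartheta$ so that $\overline v<v_m/4$. Then $U_u\ge\vartheta a_+$ on $[a_-,a_+]\times[\overline v,v_m]$. Continuity at $(a,0)$ gives $\underline v$, which proves property 4.

*Realization by profiles.* We have $n^2W_0(y/n)\to W_0''(0)y^2/2$ locally in $C^1$, and $W$ is a limit of Riemann sums. Hence $U-W(v)$ is a local $C^1$ limit of finite sums $\sum m_iW_0(b_iu+b_i'v)$ with $m_i>0$ and uniformly bounded $b_i,b_i'$.

Such a sum equals $\int W_0(u\psi_1+v\psi_2)$, where the step functions $\psi_1,\psi_2$ take the values $b_i,b_i'$ on disjoint intervals of lengths $m_i$. Mollifying them proves property 5 for $U-W(v)$. The same argument applies to $W(v)$. ∎

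**Lemma A.3 (One handover).** There are $\kappa>0$ and $R_0\ge a_+$ such that, for each $\xi>0$, some $S$ and all small $\eta>0$ have the following property.

Let $0<\iota\le\eta$, and let $u,v,z$ be $C^1$ functions on an interval $[0,t_*]$. Suppose that $u(0)\in[a,a_+]$ and $|v(0)|,|z(0)|\le\eta$. Suppose also that, whenever $|u|,|v|,|z|\le R_0+1$,

$$
|\iota\dot u+U_u(u,v)|\le\eta,\qquad|\dot v+U_v(u,v)|\le\eta,\qquad|\dot z+U_u(z,0)-\kappa W'(v)|\le\eta. \tag{5}
$$

Then $|u|,|v|,|z|\le R_0$ and $u+z\ge a/2$ at all times. For $t\ge S$, we have $|u|+|v|\le\xi$ and $z\in[a,a_+]$.

*Proof.* We argue up to the first exit from the larger box. The resulting bounds show that there is no exit. The strict signs in Lemma A.2 hold on compact sets, so they survive errors of size $\eta$.

*Release of $u$.* The coordinate $u$ cannot cross $a_+$ upward. While $u\in[a_-,a_+]$, the coordinate $v$ increases at a speed between two positive constants. By property 4, $u\ge a$ until $v$ reaches $2\underline v$.

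Within bounded time, either $u$ reaches $a_-$ or $v$ reaches $\overline v$. In both cases $u$ then decreases to $r_0$ at speed at least $c/\iota$. It arrives at a time $t_1\le C$. We have $v(t_1)\in[\underline v,2\overline v]$, and $v\ge-\eta$ up to that time.

*Decay of $(u,v)$.* After $t_1$, the interval $|u|\le r_0$ is invariant as long as $|v|\le v_m$. For $\mathcal E=v^2+\iota u^2$, strong convexity gives

$$
\dot{\mathcal E}\le-c(u^2+v^2)+C\eta^2\le-c\,\mathcal E+C\eta^2 .
$$

So $|v|<v_m$ persists, and $v$ decays exponentially up to an error $O(\eta)$. If $v$ vanishes at some time, then $\mathcal E\le\eta r_0^2$ at that time. It follows that $v\ge-C\sqrt\eta$ always. Moreover,

$$
\iota\,\frac{d}{dt}u^2\le-cu^2+C(v^2+\eta^2).
$$

Hence $|u|+|v|\le\xi$ after a bounded time, if $\eta$ is small.

*Capture of $z$.* We have $\kappa W'(v)\ge-C\kappa\sqrt\eta$. Both $U_u(-r_0,0)$ and $U_u(a,0)$ are negative. Thus, for small $\eta$, the coordinate $z$ cannot cross $-r_0$ or $a$ downward.

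The passage of $v$ from $\underline v$ to $2\underline v$ lasts at least a fixed positive time, during which $W'(v)\ge c$. These constants do not depend on $\kappa$. Fix $\kappa$ so large that $z$ reaches $a$ by the end of this passage, when $u\ge a$ still holds. Then $\max(u,z)\ge a$ and $\min(u,z)\ge-r_0$ at all times, so $u+z\ge a/2$.

Finally, property 2 bounds $z$ by a constant depending on $\kappa$, which fixes $R_0$. Once $v$ is small, the same property brings $z$ into $[a,a_+]$ in bounded time and keeps it there. ∎

**Construction of the kernel.** Choose a smooth $\varphi^\flat(\sigma)$ that vanishes near $0$ and has only a $\delta_1$ component. At $\sigma=1$, let that component equal

$$
\frac2a\Big(\Delta_{\max}+\max_Q|\delta_1^\star-\delta_2^\star|+3\Big). \tag{6}
$$

Let $\chi$ be a smooth bump with $0\le\chi\le1$ and $\chi(0)=1$. Translate the profiles of Lemma A.2 so that their supports lie in an interval $(l,2l)$, with the support of $\psi_3$ disjoint from the other two. Set

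$$
r=60k,\qquad s=12k+7,\qquad w_{j+1}=w_j^6,\qquad\nu_j=w_j^s\quad(j\ge0).
$$

With $y_j=(t_c-t_0)/w_j$, define

$$
\Phi_j=\psi_1(y_j)\varphi+\chi\Big(\frac{t_c-t_\flat}{w_j}\Big)\varphi^\flat,\qquad\Theta_j=\psi_3(y_j)\varphi,\qquad\Xi_j=\psi_2(y_j)\varphi+\Theta_j .
$$

For small $w_0$, the windows $\{l<y_j<2l\}$ are disjoint from one another and from the bumps at $t_\flat$. None of these supports meets $\mathcal D$.

Choose $\xi$ so that $|u|+|v|\le\xi$ implies $|u\Phi_j+v\Xi_j|\le\varepsilon_0/2$. This uses only the supremum bound on the profiles. Take $S$ and $\eta$ from Lemma A.3, with $\eta$ smaller than $|U_u(a,0)|$ and $U_u(a_+,0)$.

Suppose now that

$$
e=u\Phi_j+v\Xi_j+z\Phi_{j+1}+Z,\qquad|u|,|v|,|z|\le R_0+1,\quad\|Z\|_*\le1 .
$$

The integrand of $\mathcal L'$ is smooth in the point of $Q$ and in $(e,\partial_\sigma e)$. Rescaling each window therefore gives

$$
\begin{aligned}
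\mathcal L'[\Phi_j]/w_j&\approx U_u(u,v),&\qquad\mathcal L'[\Xi_j]/w_j&\approx U_v(u,v),\\
\mathcal L'[\Phi_{j+1}]/w_{j+1}&\approx U_u(z,0),&\mathcal L'[\Theta_j]/w_j&\approx W'(v).
\end{aligned}\tag{7}
$$

Each error consists of the profile approximation error, a term $O(|\operatorname{supp}\chi|)$ from the bump, and a term $O(\|Z\|_*+w_j)$. Fix the profiles and $\chi$ so that the total is at most

$$
\frac{\eta}{4(1+\kappa)}+C(\|Z\|_*+w_j).
$$

For $j\ge1$, we have $e=Z$ on window $j-1$. Hence

$$
|\mathcal L'[\Theta_{j-1}]|/w_{j-1}\le C\|Z\|_*. \tag{8}
$$

Let $\mathcal H_0$ be the space of $K_0$. Let $\Psi$ be the multiple of $A_0-A^\star$ with $\langle\Psi,A_0-A^\star\rangle_{\mathcal H_0}=(a+a_+)/2$. For a small constant $\nu_{-1}=\nu$, put

$$
\widetilde\Phi_0=\Phi_0-\frac{w_0}{\nu}g\Psi,\qquad\widetilde\Phi_{j+1}=\Phi_{j+1}-\kappa\frac{w_{j+1}}{w_j}\Theta_j,
$$

$$
K=K_0+\sum_{j\ge0}\Big(\frac{\nu_{j-1}}{w_j}\,\frac{\widetilde\Phi_j}{g}\otimes\frac{\widetilde\Phi_j}{g}+\frac{\nu_j}{w_j}\,\frac{\Xi_j}{g}\otimes\frac{\Xi_j}{g}\Big).
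$$

Division by $g$ is harmless because $\varphi$ and $\varphi^\flat$ vanish near $\sigma=0$. We will choose $\nu$ first and $w_0$ last.

The term containing $\widetilde\Phi_0$ has trace $O(\nu+w_0/\nu)$. The weighted squared $C^k$ norms of all other features sum to

$$
O\Big(\sum_jw_j^{s-6-12k}\Big)=O(w_0).
$$

Thus $K$ is admissible of class $k$, and the trace bound holds for small $\nu$ and $w_0$.

The space $\mathcal H$ is the image of $\mathcal H_0\oplus\ell^2$ under the feature map, with the quotient norm. Flow (1) is therefore the image of the parameter flow

$$
e=e_b+\sum_j(u_j\widetilde\Phi_j+v_j\Xi_j),\qquad e_b=g(A_b-A^\star),
$$

$$
\frac{dA_b}{d\tau}=-\nabla_{\mathcal H_0}\mathcal L,\qquad\frac{du_j}{d\tau}=-\frac{\nu_{j-1}}{w_j}\mathcal L'[\widetilde\Phi_j],\qquad\frac{dv_j}{d\tau}=-\frac{\nu_j}{w_j}\mathcal L'[\Xi_j],
$$

started from $A_b=A_0$ and $u_j=v_j=0$. Define

$$
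N^2=\|A_b-A^\star\|_{\mathcal H_0}^2+\sum_j\Big(\frac{w_j}{\nu_{j-1}}u_j^2+\frac{w_j}{\nu_j}v_j^2\Big).
$$

Then

$$
\frac12\frac{dN^2}{d\tau}=-\mathcal L'(e)[e],\qquad N(\tau)\le C(1+\sqrt\tau). \tag{9}
$$

By Cauchy–Schwarz, for every $j\ge0$,

$$
\sum_{i\ge j}\big(|v_i|+|u_{i+1}|\big)\le CN\,w_j^{(s-6)/2}. \tag{10}
$$

Finally, set $\tau_0=1/w_0$ and $\tau_{j+1}=1/(\nu_jw_{j+1})=w_j^{-s-6}$. We will prove the following statement for every $j$, with one constant $C_*$:

$$
u_j(\tau_j)\in[a,a_+],\qquad\mathcal L(\tau_j)\le C_*w_j. \tag{$\mathrm I_j$}
$$

**Lemma A.4 (The first window).** For small $\nu$ and then small $w_0$, statement $(\mathrm I_0)$ holds with $C_*$ independent of $w_0$. Moreover, $a<u_0(\tau_0)<a_+$.

*Proof.* Let $A^0(\tau)$ be the run with kernel $K_0$, and let $e^0$ be its error. It converges uniformly, so (3) eventually applies with $w=0$. Hence $\|A^0-A^\star\|_{\mathcal H_0}$ is bounded by some $N_1$, and the loss of this run tends to zero. Also $A^0\rightharpoonup A^\star$ in $\mathcal H_0$, and $\|e^0\|_*\to0$ by (4). Therefore

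$$
I(\tau):=\int_0^\tau\mathcal L'(e^0)[g\Psi]=\langle\Psi,A_0-A^0(\tau)\rangle_{\mathcal H_0}\ \longrightarrow\ \frac{a+a_+}2 .
$$

In the perturbed run on $[0,\tau_0]$, estimates (9) and (10) show that all features other than $\widetilde\Phi_0$ contribute $O(w_0)$ in $\|\cdot\|_*$. The first coordinate satisfies

$$
\frac{du_0}{d\tau}=-\nu\,\frac{\mathcal L'[\Phi_0]}{w_0}+\mathcal L'[g\Psi]. \tag{11}
$$

We make three choices.

- Choose $0<d<(a_+-a)/10$ so that $U_u(\cdot,0)<-\eta$ on $[a,a+3d]$ and $U_u(\cdot,0)>\eta$ on $[a_+-3d,a_+]$.
- Choose $\varepsilon_1\le\varepsilon_0/2$ so that, for small $w_0$, the conditions $\|e_b\|_*\le\varepsilon_1$ and $u_0\in[a,a_+]$ give $|\mathcal L'[\Phi_0]/w_0-U_u(u_0,0)|\le\eta/2$. This is possible by (7).
- Choose $T_1$ so that $\|e^0\|_*\le\varepsilon_1/2$ and $|I-(a+a_+)/2|\le d/2$ after $T_1$.

*Bounded times.* Fix $T_2\ge T_1$. While $|u_0|\le\sup|I|+a_++1$, the features change the $\mathcal H_0$-gradient by $O(w_0)$ for fixed $\nu$. By Gronwall's inequality, as $w_0\to0$ we have $A_b\to A^0$ in $\mathcal H_0$ and $\int_0^\tau\mathcal L'[g\Psi]\to I$, uniformly on $[0,T_2]$.

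On $[0,T_1]$, the first term of (11) is $O(\nu)$. Fix $\nu$ so small that the bound on $u_0$ persists and $u_0(T_1)\in[a+3d,a_+-3d]$.

On $[T_1,T_2]$, the first term of (11) points inward on both end intervals of length $3d$. The integral of the second term oscillates by at most $2d$. Thus $u_0$ stays in $[a+d,a_+-d]$.

*The interval $[T_2,\t_0]$, where $\t_0$ denotes $\tau_0$.* By taking $T_2$ large and then $w_0$ small, we make $\mathcal L(T_2)$ as small as we wish. In particular, (2) gives $|\mathcal L'[g\Psi]|\le\nu\eta/2$ after $T_2$.

As long as $\|e_b\|_*\le\varepsilon_1$, equation (11) keeps $u_0$ in $(a,a_+)$. During this time $\mathcal L'[e-e_b]=O(w_0)$, so (3) gives

$$
\frac12\frac d{d\tau}\|A_b-A^\star\|_{\mathcal H_0}^2=-\mathcal L'[e_b]\le-\mathcal L+C_1w_0. \tag{12}
$$

The constant $C_1$ is independent of $T_2$ and $w_0$. Hence $\|A_b-A^\star\|_{\mathcal H_0}^2\le(N_1+1)^2+2C_1$ up to time $\tau_0$. Also,

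$$
\|e_b\|_X\le C\sqrt{\mathcal L(T_2)}+C\sqrt{w_0}.
$$

For large $T_2$ and small $w_0$, estimate (4) now gives $\|e_b\|_*<\varepsilon_1$. The assumed bound therefore holds throughout $[T_2,\tau_0]$. Integrating (12) and using monotonicity of $\mathcal L$ yields $\mathcal L(\tau_0)\le Cw_0$. ∎

**Lemma A.5 (Induction over scales).** For large $C_*$ and then small $w_0$, statement $(\mathrm I_j)$ implies $(\mathrm I_{j+1})$ for every $j\ge0$. On $[\tau_j,\tau_{j+1}]$ we also have

$$
e=u_j\Phi_j+v_j\Xi_j+u_{j+1}\Phi_{j+1}+Z,\qquad\|Z\|_*\le1,\qquad u_j+u_{j+1}\ge a/2. \tag{13}
$$

*Proof.* Constants below are independent of $j$ and $w_0$. On the stated interval, monotonicity and (9) give

$$
\mathcal L\le C_*w_j,\qquad N\le Cw_j^{-(s+6)/2}.
$$

*The remainder is small.* Define $Z$ by (13), and consider any time at which $|u_j|,|v_j|,|u_{j+1}|\le R_0+1$. Collect the coarser terms in

$$
B=e_b+\sum_{i<j}(u_i\widetilde\Phi_i+v_i\Xi_i)+u_j(\widetilde\Phi_j-\Phi_j).
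$$

The difference $Z-B$ consists of $u_{j+1}(\widetilde\Phi_{j+1}-\Phi_{j+1})$ and the finer features. By (10) with index $j+1$,

$$
\|Z-B\|_*\le Cw_j^5+Cw_j^{3(s-6)-(s+6)/2}\le Cw_j .
$$

The three explicit terms in (13) have $X$-norm $O(\sqrt{w_j})$. Hence (2) gives $\|B\|_X\le C\sqrt{w_j}$.

A feature of index $i$ has $H^r$ norm $O(w_i^{1/2-r})$, and $\mathcal H_0$ embeds in $H^r$. Cauchy–Schwarz with the weights in $N$ therefore gives

$$
\|B\|_{H^r}\le C(1+N)\,w_j^{-r/6}.
$$

For $j\ge1$ we used $w_{j-1}=w_j^{1/6}$. For $j=0$ the bound holds because $B\in g\mathcal H_0$. Applying (4), we obtain $\|Z\|_*\le Cw_j^\gamma$, where

$$
\gamma=\frac{1-\theta}2-\theta\Big(\frac{s+6}2+\frac r6\Big)=\frac{24k-44}{4(60k-1)}>0 .
$$

For small $w_0$, this bound is below $\varepsilon_0/2$.

*The handover occurs.* Use the time $t=\nu_j(\tau-\tau_j)$, and set $(u,v,z)=(u_j,v_j,u_{j+1})$ and $\iota=\nu_j/\nu_{j-1}$. The exact equations are

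$$
\iota\dot u=-\frac{\mathcal L'[\widetilde\Phi_j]}{w_j},\qquad\dot v=-\frac{\mathcal L'[\Xi_j]}{w_j},\qquad\dot z=-\frac{\mathcal L'[\Phi_{j+1}]}{w_{j+1}}+\kappa\frac{\mathcal L'[\Theta_j]}{w_j}.
$$

Replacing $\widetilde\Phi_j$ by $\Phi_j$ in the first equation costs $O(w_j^\gamma)$ for $j\ge1$, by (8). It costs $O(\sqrt{w_0}/\nu)$ for $j=0$, by (2). For small $w_0$, estimates (7) therefore give (5), and $\iota\le\eta$.

Since $\tau_j\le w_j^{-(s+6)/6}$, estimates (9) and (10) give $|v_j|,|u_{j+1}|\le\eta$ at time $\tau_j$. Lemma A.3 now applies, and (13) follows. Moreover, on $[\tau',\tau_{j+1}]$, where

$$
\tau'=\tau_j+S/\nu_j\le(S+1)/\nu_j\le\tau_{j+1}/2,
$$

we have $|u_j|+|v_j|\le\xi$ and $u_{j+1}\in[a,a_+]$.

*The loss falls to the next scale.* On $[\tau',\tau_{j+1}]$, we have $|e|\le\varepsilon_0$ outside the support of $\Phi_{j+1}$. By (3) and (9),

$$
\frac12\frac{dN^2}{d\tau}\le-\mathcal L+C_2w_{j+1},\qquad N(\tau')^2\le C_3/\nu_j .
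$$

Neither constant depends on $C_*$. Integration and monotonicity give

$$
\mathcal L(\tau_{j+1})\le C_2w_{j+1}+\frac{C_3}{\nu_j\tau_{j+1}}=(C_2+C_3)\,w_{j+1}.
$$

Taking $C_*\ge C_2+C_3$ completes the induction. ∎

**Proof of Theorem 1(b).** Lemmas A.4 and A.5 give $(\mathrm I_j)$ for all $j$. For $\tau\in[\tau_j,\tau_{j+1}]$,

$$
\mathcal L(\tau)\le C_*w_j=C_*\tau_{j+1}^{-1/(s+6)}\le C_*\tau^{-1/(12k+13)} .
$$

By (13), for every $\alpha$,

$$
e(1,\alpha,t_\flat)=(u_j+u_{j+1})\varphi^\flat(1)+Z(1,\alpha,t_\flat).
$$

The choice (6) then gives $|\widehat\delta_1-\widehat\delta_2|\ge\Delta_{\max}+1$ at time $T$.

The induction uses only $(\mathrm I_0)$ and (9). After enlarging the constants, both hold for nearby initial parameters, by continuous dependence on $[0,\tau_0]$. The feature map onto $\mathcal H$ is open, which gives the asserted neighborhood. ∎

**Proof of the Corollary.** Under radial monotonicity, Theorem 1(a) gives uniform convergence of the margins. The exact margin has a negative maximum on each compact interval to the left of $\mathrm{CCT}(\alpha)$. It also takes positive values arbitrarily close to $\mathrm{CCT}(\alpha)$. The learned first crossing therefore converges.

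Otherwise, take a Matérn kernel $K_0$ of class $120$, and take $A_0\ne A^\star$ close to $A^\star$ in $\mathcal H_0$. By (3), the distance to $A^\star$ is nonincreasing and $\int\mathcal L\,d\tau<\infty$. By (2) and (4), this run converges uniformly. Apply Theorem 1(b) with $k=2$ and any unlabelled $t_\flat<\mathrm{CCT}(\alpha)$. ∎

## Appendix B: Proof of the Time-Weight Theorem

**Part (a).** Use the inner product with norm $\|y\|^2=\int_{t_c}^T\rho(t-t_c)|y|_\lambda^2\,dt$. Integrate the derivative of $\rho|e|_\lambda^2$ and use $e(t_c)=0$. This gives $5\Lambda\|e\|^2\le2\|e\|\|\dot e\|$, so $\Lambda\|e\|\le\frac25\|\dot e\|$. Consequently,

$$
\begin{aligned}
\ell_p'(e)[e]&=\big\langle\dot e-f(x^\star+e)+f(x^\star),\ \dot e-f'(x^\star+e)e\big\rangle\\
&\ge\Big(1-\frac45-\frac4{25}\Big)\|\dot e\|^2\ \ge\ 0 .
\end{aligned}
$$

**Part (b).** Let $\phi$ have only a $\delta_i$ component. This component is zero until $t_c+t$, rises linearly to $1$ over a time $h$, and then stays at $1$.

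The error $2\pi\phi$ is a full pole slip, so its residual vanishes outside the ramp. On the ramp, the angle residual has size $2\pi/h$ and the speed residual has size at most $2\overline P$. Since $\rho$ is nonincreasing,

$$
\ell_p(2\pi\phi)\le\frac{\rho(t)}2\Big(\frac{4\pi^2\lambda_\delta}{h}+4\lambda_\omega\overline P^2h\Big)=4\lambda_\omega\overline P^2h\,\rho(t).
$$

After the ramp, the $j$-th speed residual of $u\phi$ is $b[\cos(\beta-u)-\cos\beta]$, where $\beta=\delta_j^\star-\delta_i^\star-\angle Y_{ji}$. Its mean square over $u\in[0,2\pi]$ is at least $b^2/2$. Therefore

$$
\max_{0\le u\le2\pi}\ell_p(u\phi)\ge\frac{\lambda_\omega b^2}{4}\int_{t+h}^{T-t_c}\rho .
$$

Radial monotonicity places the maximum at $u=2\pi$. Comparing the last two displays gives the stated inequality.

For constant $\rho$, take $t=0$. If the inequality holds on all horizons, then

$$
2h'\rho(t+h+2h')\le\int_{t+h}^{t+h+2h'}\rho\ \le\ h'\rho(t),
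$$

which is the final assertion. ∎
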